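# How much accuracy can the step-down algorithm lose? Worst-case bounds for combining independent normal biomarkers in multi-category classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarkers for an ordinal outcome with $M$ categories are often combined by maximizing the hyper-volume under the ROC manifold (HUM). Existing theory describes the global maximizer, but the coefficients are commonly computed by the step-down algorithm, which enters the markers one at a time and never revises a weight. In this article, we ask how much HUM this costs in large samples. We consider independent normal markers whose variances do not depend on the category and whose means are nondecreasing in severity. With two categories nothing is lost. With three categories and any number of markers, as the optimal HUM tends to one, the worst-case HUM of step-down tends to a constant $\kappa<1$. We characterize $\kappa$ by a differential equation; numerically, $\kappa\approx0.81$. With $M$ categories, step-down retains at least the fraction $e^{-(M-1)/8}/\sqrt{M!}$ of the optimal HUM, and this is sharp up to a factor $e^{O(M)}$. If the means need not be monotone and $M\ge3$, step-down can stay arbitrarily close to chance while the optimal HUM is arbitrarily close to one. In the monotone model, a two-stage modification attains the optimum.

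## 1. Introduction

A single biomarker seldom distinguishes all the stages of a disease, so several are usually merged into a linear score. The accuracy of that score depends on the criterion being maximized and on the algorithm that maximizes it.

For two categories the usual criterion is the area under the ROC curve (AUC). Su and Liu [1] found the optimal combination of normal markers. Pepe and co-authors [2, 3] maximized the empirical AUC, and Ma and Huang [4] a smoothed version of it. The difficulty of searching over many coefficients led to the step-down algorithm, which ranks the markers by individual accuracy and fits one coefficient at a time [2, 3, 5].

For more categories the AUC is replaced by the HUM [6, 7], whose empirical maximizer was studied by Zhang and Li [8]. Step-down was carried over to this setting by Kang et al. [9] and Hsu and Chen [10]. Maiti et al. [11] introduced a smoothed HUM for any number of categories. Their large-sample theorems concern its global maximizer, while their coefficients are computed by step-down. Das et al. [12] found in simulations that a global search improves on step-down. We know of no result that says how large the difference can be.

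In this article, we study that difference for independent normal markers. This model is favourable to step-down, which is exact in it when there are two categories. Any loss is therefore caused by the multi-category outcome itself. For markers whose means are nondecreasing in severity, we find the exact worst case with three categories in the limit where the optimal HUM tends to one. We also show that, with $M$ categories, the worst ratio of the step-down HUM to the optimal HUM is $(M!)^{-1/2+o(1)}$. These losses persist for the empirical and smoothed criteria as the sample grows.

As a motivating example, suppose that one marker almost perfectly separates healthy from diseased subjects, and that many weak markers each help to separate mild from severe disease. A suitable combination orders the three groups almost perfectly. Step-down begins with the strong marker. It then gives large weights to the first weak markers, because diluting the strong marker costs little at that stage. The dilution cannot be undone, and the final HUM can be as low as about $0.81$.

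Section 2 gives the model and the main results. Section 3 relates them to existing methods. Section 4 describes a two-stage algorithm, Section 5 gives a numerical illustration, and Section 6 concludes. All proofs are in the Appendix.

## 2. Methods

### 2.1 HUM for independent normal biomarkers

Let $\mathbf X_1,\dots,\mathbf X_M\in\mathbb R^d$ be independent marker vectors from the $M$ ordered categories. The HUM of a coefficient vector and the optimal HUM are
$$D(\beta)=P(\beta^T\mathbf X_1<\cdots<\beta^T\mathbf X_M),\qquad D^*=\sup_{\beta\ne0}D(\beta).$$
Chance level is $1/M!$. We use the following conditions.

- **C1.** $\mathbf X_j\sim N(\mu_j,\Sigma)$, where $\Sigma$ is diagonal and positive definite.
- **C2.** Every marker $k$ satisfies $\mu_{1k}\le\cdots\le\mu_{Mk}$ and $\mu_{1k}<\mu_{Mk}$.

Rescaling the markers changes none of the population accuracies below, so we take $\Sigma=I$. Put $m=M-1$. The *profile* of marker $k$ is
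$$\delta^{(k)}=(\mu_{2k}-\mu_{1k},\dots,\mu_{Mk}-\mu_{M-1,k})\in\mathbb R^m .$$
A *configuration* is a finite list of profiles. Inequalities between vectors are coordinatewise, and $e_1,\dots,e_m$ is the standard basis. Under C1,
$$D(\beta)=\Psi\Big(\sum_k\beta_k\delta^{(k)}/\|\beta\|\Big),\qquad \Psi(v)=P(Z_j-Z_{j+1}<v_j,\ j=1,\dots,m),$$
where $Z_1,\dots,Z_M$ are independent standard normal variables. We call the argument of $\Psi$ the profile of the score.

### 2.2 The step-down algorithm and its large-sample limit

Given a criterion, the algorithm proceeds as follows.

**Step 1.** Number the markers in decreasing order of their individual criterion values. Let $V_1$ be the first marker.

**Step 2.** For $k=2,\dots,d$, set $V_k=V_{k-1}+w_k\times(\text{marker }k)$, where $w_k\in\mathbb R$ maximizes the criterion.

When the criterion is $D$, the profile of $V_k$ satisfies
$$v^{(1)}=\delta^{(1)},\qquad v^{(k)}=c_kv^{(k-1)}+s_k\delta^{(k)},\tag{1}$$
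where $(c_k,s_k)$ maximizes $\Psi(cv^{(k-1)}+s\delta^{(k)})$ over $c^2+s^2=1$, $c\ge0$. We write $D_{SD}=\Psi(v^{(d)})$.

Call a configuration *regular* if distinct profiles have distinct individual HUMs, and each maximizer in (1) is unique with $c_k>0$. The second requirement is automatic under C2, by Lemma 2 in the Appendix.

Given random samples $\mathbf X_{j1},\dots,\mathbf X_{jn_j}$, the smoothed HUM of [11] is
$$\frac1{n_1\cdots n_M}\sum_{i_1,\dots,i_M}\ \prod_{j=1}^m g\big(\beta^T(\mathbf X_{j+1,i_{j+1}}-\mathbf X_{ji_j})/\lambda_n\big).$$
Here $g$ is a continuous distribution function with $g(x)+g(-x)=1$. Using $I(x>0)$ in place of $g$ gives the empirical HUM.

**Theorem 1 (Large-sample limit).** *Assume C1.*

*(a) Fix a regular configuration, and let $\min_jn_j\to\infty$ and $\lambda_n\to0$. Let $\widehat\beta$ be computed by step-down from the empirical or smoothed HUM, with each search solved to within $o_p(1)$ of its supremum. Then $D(\widehat\beta)\to D_{SD}$ in probability.*

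*(b) If C2 holds and all profiles are proportional, as they are when $M=2$, then $D_{SD}=D^*$.*

Both parts are elementary. Part (a) identifies $D_{SD}$ as the quantity to study. Part (b) covers the only simulation scenario with independent normal markers in [11], whose means are equally spaced. That scenario therefore cannot reveal the losses below.

### 2.3 The worst case for three categories

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $a,b\ge0$ define
$$r(a,b)=\frac{\phi(a)\,\Phi\big((a+2b)/\sqrt3\big)}{\phi(b)\,\Phi\big((2a+b)/\sqrt3\big)}.$$
For $R>0$, let $a=A_R(b)$ solve
$$\frac{da}{db}=-\frac{a}{b+2a\,r(a,b)},\qquad a(0)=R.\tag{2}$$
Put
$$\alpha_R=\lim_{b\to\infty}A_R(b),\qquad \kappa=\lim_{R\to\infty}\Phi(\alpha_R).$$

**Theorem 2 (Three categories).** *These limits exist, and $1/2<\kappa<1$. Let $M=3$ and consider configurations satisfying C1 and C2, with any number of markers.*

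*(a) Along every sequence of configurations with $D^*\to1$, we have $\liminf D_{SD}\ge\kappa$. This holds for any order of entry of the markers.*

*(b) There is a sequence of regular configurations with $D^*\to1$ and $D_{SD}\to\kappa$. Each consists of one marker with a profile $(t,0)$ and a number of markers with a common profile $(0,t')$.*

**Remark.** Numerical integration of (2) gives $\kappa\approx0.81$. In the examples of (b), all markers after the first are identically distributed. Hence $\kappa$ is also the exact worst case for forward selection, and for any other ordering rule that starts with the individually best marker.

### 2.4 The worst case for any number of categories

**Theorem 3 (Square-root law).** *Consider configurations satisfying C1 and C2.*

*(a) For every $M$, every $d$ and every order of entry,*
$$M!\,D_{SD}\ \ge\ \max\Big\{(M!\,D^*)^{4/9},\ \ e^{-(M-1)/8}\,(M!\,D^*)^{1/2}\Big\}.$$

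*(b) There is an absolute constant $C$ such that, for every sufficiently large $M$, some regular configuration has*
$$D^*\ge1-Me^{-M/4}\qquad\text{and}\qquad D_{SD}\le e^{CM}/\sqrt{M!}.$$

*Consequently, the infimum of $D_{SD}/D^*$ over all such configurations is $e^{O(M)}/\sqrt{M!}$.*

Thus, on the logarithmic scale and for large $M$, step-down may cover only half the distance from chance to a nearly perfect optimum. It always covers about that much, whatever the number of markers.

### 2.5 Markers that are not monotone

Without C2 there is no comparable guarantee.

**Theorem 4 (Failure without monotonicity).** *For every $M\ge3$ and $\varepsilon>0$, there is a regular configuration satisfying C1 with $D^*>1-\varepsilon$ and $D_{SD}<1/M!+\varepsilon$.*

## 3. Existing Methods

### 3.1 Step-down and global search

The comparisons of step-down with other methods in [5, 9, 12] rest on simulations and data analyses. Das et al. [12] emphasize that the empirical criteria are discontinuous and can have several local maxima. The losses found here have another source. They occur for the smooth population criterion, with every one-dimensional search solved exactly. By Theorem 1(a), smoothing with $\lambda_n\to0$ does not remove them.

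### 3.2 Greedy methods for diminishing returns

The closest theory comes from optimization. Fisher, Nemhauser and Wolsey [13] proved a factor $1/2$ for greedy maximization of monotone submodular functions under a matroid constraint. Eghbali and Fazel [14] obtained a factor $1/2$ for greedy online maximization of increasing concave functions with an order-reversing gradient; see also Patton [15].

The proof of Theorem 3(a) adapts this diminishing-returns argument, after showing that $\log\Psi$ has the required properties. The cited results do not apply directly, because there each greedy choice is added to the earlier ones. In (1), each choice also multiplies all earlier contributions by $c_k$, so a separation that has been achieved can later be lost. Theorems 2 and 3(b) measure this effect.

## 4. A Two-Stage Algorithm

Step-down is exact for two categories, which suggests applying it only to pairs.

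**Step 1.** For $j=1,\dots,m$, run step-down on the AUC of categories $j$ and $j+1$, using the markers with $\delta^{(k)}_j>0$. Call the resulting score $U_j$, and omit it if there is no such marker.

**Step 2.** Maximize the HUM over linear combinations of the scores $U_j$.

**Theorem 5 (Exactness).** *Under C1 and C2, with population criteria, this algorithm attains $D^*$. The optimal score is a positive combination of the $U_j$.*

The underlying fact is familiar from discriminant analysis: the optimal coefficient vector lies in the span of the standardized mean differences. For $M=3$ the algorithm needs at most $2d-1$ one-dimensional searches, against $d-1$ for ordinary step-down.

## 5. Numerical Illustration

The loss is already visible with five markers. Let $M=3$. The first marker has profile $\sqrt2\,(4,0)$. The other four have profile $\sqrt2\,(0,1)$, so each has AUC $0.84$ for the two upper categories. Table 1 shows rounded numerical solutions of (1). They are population values and are not used in any proof.

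**Table 1.** Step-down for one strong marker and four identically distributed weaker markers.

| Marker $k$ | Step-down weight | $v^{(k)}/\sqrt2$ | HUM after step $k$ | Optimal weight |
|---|---|---|---|---|
| 1 | 1 | (4, 0) | 0.500 | 1 |
| 2 | 1.62 | (2.10, 0.85) | 0.785 | 0.75 |
| 3 | 1.11 | (1.82, 1.24) | 0.858 | 0.75 |
| 4 | 0.85 | (1.70, 1.52) | 0.890 | 0.75 |
| 5 | 0.67 | (1.63, 1.73) | 0.907 | 0.75 |

The optimal HUM is $0.939$, so step-down misorders about half as many triples again as the optimal score. If more markers of the second kind are added, $D^*$ tends to $\Phi(4)>0.9999$. The first coordinate of $v^{(k)}$ can only decrease, however, so $D_{SD}$ never exceeds about $\Phi(1.63)\approx0.95$.

## 6. Discussion

With three or more categories, the relative importance of the transitions between categories changes as markers are entered. Weights that were optimal early on then cease to be optimal, even for independent markers. We have determined the resulting worst case for monotone independent normal markers: exactly for three categories as $D^*\to1$, and up to a factor $e^{O(M)}$ for $M$ categories.

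The examples show that step-down can do this badly in any model containing ours. The guarantees and Theorem 5 are proved only under C1 and C2. The extremal examples use many weak markers, so they do not describe the typical loss for a small panel. The exact analogue of $\kappa$ for fixed $M\ge4$, and the performance under a random order of entry, remain open.

## Appendix

### A1: Two lemmas

We use two classical facts. First, marginals of log-concave functions are log-concave [16]. Second, call $K\ge0$ TP2 if $K(x,y)K(x',y')\ge K(x,y')K(x',y)$ whenever $x<x'$ and $y<y'$. Then $h(x-y)$ is TP2 for log-concave $h$, and $\int K(x,y)L(y,z)\,\nu(dy)$ is TP2 when $K$ and $L$ are TP2 and $\nu$ is a positive measure [17].

Define
$$F(v)=\log\{M!\,\Psi(v)\},\qquad p(v)=\nabla F(v),\qquad Q(v)=p(v)\cdot v .$$
Then $F(0)=0$ and $F\le\log M!$.

**Lemma 1.** *The function $F$ is real analytic and concave, and all coordinates of $p$ are positive. For $u\ge v$ and $h\ge0$,*
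$$F(u+h)-F(u)\le F(v+h)-F(v).\tag{3}$$
*Moreover, $Q(v)\le\min\{F(v),m\}$.*

*Proof.* The function $\Psi$ is the distribution function of the nondegenerate centred normal vector with coordinates $\xi_j=Z_j-Z_{j+1}$. It is therefore analytic and log-concave, with positive partial derivatives.

For (3), it suffices to show that $\partial_i\partial_jF\le0$ for $i<j$, since the case $i=j$ follows from concavity. Fix the other coordinates, and put
$$L(y)=P(\xi_l<v_l\text{ for }l<i,\ Z_i<y),\qquad B_l(z)=P(\xi_t<v_t\text{ for }t\ge l\mid Z_l=z).$$
The function $L$ is log-concave. Also, $B_j$ is a log-concave function of $z-v_j$, so it is TP2 in $(z,v_j)$. Since
$$B_l(z)=\int I(y>z-v_l)\,\phi(y)B_{l+1}(y)\,dy,$$
downward induction shows that $B_{i+1}$ is TP2 in $(z,v_j)$. Finally,
$$\Psi(v)=\int L(z+v_i)\,\phi(z)B_{i+1}(z)\,dz,$$
so $\Psi$ is TP2 in $(-v_i,v_j)$. This gives $\partial_i\partial_jF\le0$.

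Concavity and $F(0)=0$ give $Q\le F$. The density of $\xi$ decreases along rays from the origin, so a change of variables gives $\Psi(tv)\le t^m\Psi(v)$ for $t\ge1$. Differentiating at $t=1$ gives $Q\le m$. ∎

**Lemma 2.** *Let $v,\delta\ge0$ be nonzero. Then $F(cv+s\delta)$ has a unique maximizer over $c^2+s^2\le1$. It lies on the unit circle and has $c,s>0$. At the maximizer, $v'=cv+s\delta$ satisfies*
$$p(v')\cdot v=c\,Q(v'),\qquad p(v')\cdot\delta=s\,Q(v'),\tag{4}$$
$$F(v')-F(v)\ge(1-c)\,Q(v')\ge\tfrac12s^2Q(v').\tag{5}$$

*Proof.* The gradient in $(c,s)$ is $(p\cdot v,\ p\cdot\delta)$, whose coordinates are positive everywhere. So every maximizer lies on the circle, and the gradient there is a positive multiple of $(c,s)$. Taking the inner product with $(c,s)$ identifies the multiple as $Q(v')$. The set of maximizers is convex and lies in a circle, so it is a single point. Concavity gives $F(v')-F(v)\ge p(v')\cdot(v'-v)=(1-c)Q(v')$. ∎

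With the convention $v^{(0)}=0$ and $(c_1,s_1)=(0,1)$, relations (4) and (5) also hold for the first step.

### A2: Proof of Theorem 1

(a) Fix all the observations in an $M$-tuple except one. The set of values of the remaining observation for which the tuple is correctly ordered is a half-space, a slab, or empty. Replace the $M$ empirical measures by their population counterparts one at a time. The Glivenko–Cantelli theorem for half-spaces then shows that the empirical HUM converges to $D$ uniformly in $\beta\neq0$.

For $\eta>0$, the smoothed and empirical criteria differ by at most
$$m\,g(-\eta/\lambda_n)+\sum_{j=1}^m\frac1{n_jn_{j+1}}\sum_{i,i'}I\big(|\beta^T(\mathbf X_{j+1,i'}-\mathbf X_{ji})|\le\eta\big).$$
Every score examined by the algorithm has a coefficient equal to one. In the original units, its standard deviation is therefore at least $\sigma=\min_k\Sigma_{kk}^{1/2}$. The displayed bound is thus at most $m\eta/\sigma+o_p(1)$, uniformly over these scores. Hence the smoothed criterion also converges uniformly over them.

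With probability tending to one, the markers are then ordered as in the population, apart from permutations of identical profiles. Suppose that the profile of the fitted score after step $k-1$ converges to $v^{(k-1)}$. The next criterion converges uniformly to $\Psi(cv^{(k-1)}+s\delta^{(k)})$. This function is continuous and has a unique maximizer on the closed half-circle, so the next profile converges to $v^{(k)}$. Induction proves (a).

(b) Write $\delta^{(k)}=a_ku$ with $a_k>0$ and $u\ge0$. The function $t\mapsto\Psi(tu)$ is strictly increasing. By the Cauchy–Schwarz inequality, $v^{(k)}=(a_1^2+\cdots+a_k^2)^{1/2}u$, and $v^{(d)}$ is optimal. The optimal coefficient vector is proportional to $(a_1,\dots,a_d)$. ∎

### A3: Proof of Theorem 2

Write $v=\sqrt2\,(a,b)$ and $H(a,b)=\Psi(v)$. Then $H$ is the standard bivariate normal distribution function with correlation $-1/2$. It is symmetric, and
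$$\partial_aH=\phi(a)\,\Phi\big((a+2b)/\sqrt3\big),\qquad p_1/p_2=r(a,b).$$
For $a,b\ge0$,
$$\tfrac12e^{(b^2-a^2)/2}\le r(a,b)\le2e^{(b^2-a^2)/2}.\tag{6}$$

The idea is that, in suitable coordinates, entering a marker with profile $(0,t')$ is exactly a backward Euler step for (2), and no marker can carry the profile below a solution curve.

**Step 1: the limits.** Along a solution of (2), $a$ decreases and
$$d(ab)=-2a\,r\,da.\tag{7}$$
So $ab$ increases, and the solution stays positive and exists for all $b\ge0$.

For $b\ge1$ we have $A_R(1)/b\le a\le R$. By (6),
$$-\frac{d\log a}{db}\le\frac1{2ar}\le C_R\,b\,e^{-b^2/2}.$$
This is integrable, so $\alpha_R>0$. Solutions do not cross, so $\alpha_R$ is nondecreasing in $R$.

Integrating (7) over $0\le b\le1$ and using (6) gives
$$A_R(1)\le4e^{1/2}\int_{A_R(1)}^\infty te^{-t^2/2}\,dt=4e^{(1-A_R(1)^2)/2}.$$
This forces $A_R(1)<1.7$. Hence $\kappa$ exists and $1/2<\kappa\le\Phi(1.7)$.

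**Step 2: a change of coordinates.** The function $h=\phi/\Phi$ is positive and satisfies $-1<h'<0$. Put $u=(a+2b)/\sqrt3$ and $w=(2a+b)/\sqrt3$. Since $u-w\le b/\sqrt3$, we have $h(w)\le h(u)+b/\sqrt3$. Therefore
$$\partial_b\log r=b+\frac{2h(u)-h(w)}{\sqrt3}\ge\frac{2b}3+\frac{h(u)}{\sqrt3}>0 .$$
Because $r(a,b)=1/r(b,a)$, the function $r$ is also decreasing in $a$.

Set $x=a^2$, $y=ab$ and $q(x,y)=r(\sqrt x,\,y/\sqrt x)$. On $\{x>0,\ y\ge0\}$, the function $q$ is smooth, decreasing in $x$ and increasing in $y$. By (7), the solution of (2) is the graph of a function $Y_R$ on $(\alpha_R^2,R^2]$ satisfying
$$Y_R'(x)=-q(x,Y_R(x)),\qquad Y_R(R^2)=0.\tag{8}$$
Moreover, $Y_R(x)\to\infty$ as $x\downarrow\alpha_R^2$. Extend $Y_R$ by zero for $x>R^2$, and let
$$\mathcal U_R=\{(x,y):\ x>\alpha_R^2,\ y\ge Y_R(x)\}.$$

**Step 3: the algorithm cannot leave $\mathcal U_R$.** Consider a step from $(a,b)$ to $(a',b')$ with $(x,y)\in\mathcal U_R$, and write $r'=r(a',b')$. The first identity in (4) reads
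$$r'a+b=c\,(r'a'+b').$$
We also have $ca\le a'$ and $cb\le b'$. Multiplying the identity by $a$ gives
$$y'-y\ \ge\ q(x',y')\,(x-x'),\tag{9}$$
with equality when the new marker has $\delta_1=0$. Multiplying it by $b$ gives $r'(y'-y)\ge b^2-b'^2$. These two inequalities show that $y'\ge y$ if either $a$ or $b$ decreases, and this is obvious otherwise.

If $x'\ge\min(x,R^2)$, then $(x',y')\in\mathcal U_R$, because $Y_R$ is nonincreasing and vanishes beyond $R^2$. Otherwise, let $\ell$ be the linear function on $[x',x]$ joining the two points. By (9) and the monotonicity of $q$,
$$-\ell'(t)\ge q(x',y')\ge q(t,\ell(t)).$$
At $t=\min(x,R^2)$ we have $\ell(t)\ge Y_R(t)$. The comparison theorem for (8), applied in the direction of decreasing $t$, shows that this inequality persists wherever both functions are defined. Since $\ell$ is bounded and $Y_R$ blows up at $\alpha_R^2$, we obtain $x'>\alpha_R^2$ and $y'\ge Y_R(x')$.

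**Step 4: proof of (a).** Let $K_j=\sum_k(\delta_j^{(k)})^2$. By Cauchy–Schwarz, $D^*\le\Phi(\sqrt{K_j/2})$, so $K_1,K_2\to\infty$. By (4), (5) and $Q\le2$,
$$\sum_k\big(p(v^{(k)})\cdot\delta^{(k)}\big)^2=\sum_ks_k^2\,Q(v^{(k)})^2\le4F(v^{(d)})\le4\log6 .$$

Fix $R$. Suppose that $v^{(k)}_j\le\sqrt2R$ for all $k$. Then
$$p_j(v^{(k)})\ge\partial_j\Psi(v^{(k)})\ge\frac{\phi(R)}{2\sqrt2}\quad\text{for all }k,$$
so the previous display bounds $K_j$ in terms of $R$. Hence, far enough along the sequence, each of $a$ and $b$ exceeds $R$ at some step.

By symmetry, assume that $a$ does so no later than $b$. At that step the profile lies in $\mathcal U_R$, and by Step 3 it stays there. So $a>\alpha_R$ at a step where $b>R$. The HUM never decreases along the algorithm, and therefore
$$D_{SD}\ge H(\alpha_R,R)\ge\Phi(\alpha_R)-\Phi(-R).$$
Letting $R\to\infty$ proves (a).

**Step 5: proof of (b).** Take one marker with profile $\sqrt2\,(R,0)$ and $N$ markers with profile $\sqrt2\,(0,\epsilon)$, where $0<\epsilon<\min(1,R)$. This configuration is regular, and the strong marker enters first. Each later step satisfies
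$$x-x'=s^2x,\qquad y'-y=q(x',y')(x-x'),\qquad \frac sc=\frac{\epsilon}{r'a+b}.$$
This is the backward Euler scheme for (8).

Fix $x_1\in(\alpha_R^2,R^2)$, and suppose that $(x,y)$ lies in the rectangle $[x_1,R^2]\times[0,Y_R(x_1)+1]$. Then $a'\le R$ and $b'\le b+1$, so by (6), $r'a+b$ lies between positive constants. The mesh $x-x'$ therefore lies between two positive constant multiples of $\epsilon^2$.

Since $q$ is smooth, the scheme converges uniformly to $Y_R$ on $[x_1,R^2]$ as $\epsilon\to0$. For small $\epsilon$, the iterates thus stay in the rectangle until, after finitely many steps, $x<x_1$. As $x$ never increases, for all large $N$ we have
$$D_{SD}\le\Phi(\sqrt{x_1}).$$
On the other hand, the coefficient vector $(2^{-1/2},(2N)^{-1/2},\dots,(2N)^{-1/2})$ shows that
$$D^*\ge H\big(R/\sqrt2,\ \epsilon\sqrt{N/2}\big).$$
Let $R\to\infty$ with $\sqrt{x_1}=\alpha_R+1/R$, choosing $\epsilon$ small and then $N$ large for each $R$. Then $D^*\to1$ and $\limsup D_{SD}\le\kappa$. Part (a) gives $D_{SD}\to\kappa$. ∎

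### A4: Proof of Theorem 3

**Proof of (a).** Write $F_k=F(v^{(k)})$ and $Q_k=Q(v^{(k)})$. Let $\beta$ be an optimal unit vector; by C2 we may take $\beta\ge0$. Put
$$t_k=\max(\beta_k,s_k),\qquad u^{(k)}=\sum_{i\le k}t_i\delta^{(i)}.$$
Then $u^{(k)}\ge v^{(k)}$ for every $k$, and $F(u^{(d)})\ge\log(M!D^*)$. By (3), concavity at $v^{(k)}$, and (4),
$$\begin{aligned}F(u^{(k)})-F(u^{(k-1)})&\le F(v^{(k-1)}+t_k\delta^{(k)})-F_{k-1}\\&\le F_k-F_{k-1}+Q_k\,(c_k+t_ks_k-1).\end{aligned}$$
Now $t_ks_k\le s_k^2+\beta_k^2/4$, and $c_k+s_k^2-1=c_k(1-c_k)\le1-c_k$. By (5), the right-hand side is thus at most $2(F_k-F_{k-1})+Q_k\beta_k^2/4$. Summing over $k$ and using Lemma 1 gives
$$\log(M!D^*)\le2F_d+\tfrac14\min\{F_d,\,M-1\}.$$
Since $F_d=\log(M!D_{SD})$, both bounds follow.

**Proof of (b).** We separate the adjacent categories one pair at a time, using very weak markers. About half of the gain from each new marker is then cancelled by the shrinkage of the existing profile. Let $M$ be large, and put $\eta=1/\log M$ and $\Lambda=\log(2M)$.

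*Step 1: construction.* Phase 1 consists of one marker with profile $Me_1$. For $j=2,\dots,m$, phase $j$ enters markers with profile $\epsilon_je_j$ until coordinate $j$ of the score's profile first reaches or exceeds $M$. Here $0<\epsilon_j\le1$. All profiles of the score then lie in the compact set
$$\{v\in[0,M+1]^m:\ F(v)\ge F(Me_1)\}.$$
On this set, $Q$ and the coordinates of $p$ lie between positive constants depending only on $M$.

Consider a step $v\mapsto v'=cv+s\epsilon_je_j$. By (4), $s$ is of exact order $\epsilon_j$. By (5), each step raises $F$ by at least a constant times $\epsilon_j^2$, so the phase terminates. For fixed $M$, Taylor expansion at $v'$ and (4) give, uniformly over the steps,
$$F(v')-F(v)=\tfrac12s^2Q(v')+O(\epsilon_j^4),\qquad F(v')-F(cv)=s^2Q(v')+O(\epsilon_j^4).$$
Choose $\epsilon_2,\epsilon_3,\dots$ successively so small that every step in phases $2,\dots,m$ satisfies
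$$F(v')-F(v)\le(\tfrac12+\eta)\{F(v')-F(cv)\},\tag{10}$$
and that the individual HUMs strictly decrease from phase to phase. The configuration is then regular, and step-down enters the markers in the stated order.

*Step 2: the optimal HUM.* Coordinate $j$ reaches $M$, so $K_j=\sum_k(\delta^{(k)}_j)^2\ge M^2$ by Cauchy–Schwarz. Give each marker $k$ of phase $j$ the coefficient $\delta_j^{(k)}/\sqrt{mK_j}$. This is a unit vector, and its profile has coordinates $\sqrt{K_j/m}\ge\sqrt M$. Hence
$$1-D^*\le m\,\Phi\big(-\sqrt{M/2}\big)\le Me^{-M/4}.$$

*Step 3: the gain in any phase.* Let $G_j$ be the value of $F$ at the end of phase $j$. For $j\ge2$, put $\chi_j(t)=F(\tfrac M2e_{j-1}+te_j)$, which is concave and increasing. Keeping only the ordering constraints within two blocks of categories gives
$$\Psi(\tfrac M2e_{j-1}+te_j)\le\frac1{(j-1)!\,(M-j)!}.$$
Since the ranks of an i.i.d. sample are independent of its order statistics,
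$$\Psi(\tfrac M2e_{j-1})=\frac{P(\max_{i<j}Z_i-\min_{i\ge j}Z_i<M/2)}{(j-1)!\,(M-j+1)!}.$$
For large $M$ the numerator is at least $1/2$ for every $j$. Therefore
$$\chi_j(t)-\chi_j(0)\le\Lambda\qquad(t\ge0).\tag{11}$$
The profile $w$ at the start of phase $j$ satisfies $w\ge Me_{j-1}$, and the profile at its end is at most $w+(M+1)e_j$. So (3) and (11) give
$$G_j-G_{j-1}\le\Lambda.\tag{12}$$

*Step 4: the gain in a phase with little shrinkage.* Call phase $j\ge2$ *good* if the product of its factors $c$ is at least $e^{-\eta}$, and *bad* otherwise. In a good phase, $\sum(1-c)\le\eta$, and coordinate $j-1$ stays above $M/2$. By (3), the concavity of $\chi_j$, and (11), each of its steps satisfies
$$F(v')-F(cv)\le\chi_j(v'_j)-\chi_j(cv_j)\le\chi_j(v_j')-\chi_j(v_j)+(1-c)\Lambda .$$
Summing over the phase and using (10) gives
$$G_j-G_{j-1}\le(\tfrac12+\eta)(1+\eta)\Lambda=\tfrac12\log M+O(1).\tag{13}$$

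*Step 5: many bad phases erase the earlier gains.* Divide phases $2,\dots,m$ into at most $2\log M$ consecutive windows, each of length at most $M/\log M$. Suppose that a window, consisting of phases $i+1,\dots,j$, contains at least $3\log^2M$ bad phases. At its end, coordinates $1,\dots,i$ are at most $(M+1)M^{-3}\le1/M$, and the coordinates beyond $j$ are zero.

Differentiating with respect to a common shift of the means of categories $l+1,\dots,M$ gives
$$p_l(0)=E\Big[\sum_{t>l}Z_t\ \Big|\ Z_1<\cdots<Z_M\Big]\le E\sum_{t=1}^M|Z_t|\le M .$$
By (3) and concavity, setting coordinates $1,\dots,i$ to zero therefore lowers $F$ by at most $M$. After this change, $\Psi\le1/\{(i+1)!\,(M-j)!\}$. Hence
$$G_j\le M+\log\frac{M!}{(i+1)!\,(M-j)!}\le M+M\log2+(j-i)\log M\le3M .$$

Let $j_0$ be the last phase of the last such window. If there is none, let $j_0=1$, and note that $G_1\le\log M$. In both cases $G_{j_0}\le3M$, and at most $6\log^3M$ bad phases follow $j_0$. By (12) and (13),
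$$G_m\le3M+M\{\tfrac12\log M+O(1)\}+6\Lambda\log^3M=\tfrac12\log M!+O(M).$$
Since $G_m=\log(M!D_{SD})$, this proves (b).

Finally, (a) and $D^*\le1$ give $D_{SD}/D^*\ge e^{-(M-1)/8}/\sqrt{M!}$. Together with (b), this proves the last assertion. ∎

### A5: Proof of Theorem 4

Suppose that the current profile $v$ has $Q(v)>0$ and that the next marker satisfies $p(v)\cdot\delta=0$. Concavity gives
$$F(cv+s\delta)\le F(v)-(1-c)\,Q(v).$$
The unique maximizer is then $(c,s)=(1,0)$, so the marker is discarded. We construct two groups of discarded markers that together separate the categories.

The function $\omega(t)=p_1(te_1)/p_2(te_1)$ is positive and analytic. For $t>0$ we have $p_1(te_1)\le m/t$ and $p_2(te_1)\ge\partial_2\Psi(0)>0$. So $\omega(t)\to0$ as $t\to\infty$, and $\omega$ is not constant on any interval. Choose $t>0$ with $\omega(t)\ne\omega(0)$ and $\Psi(2te_1)<1/M!+\varepsilon$. Let $u=\pm\{e_1-\omega(t)e_2\}$, with the sign chosen so that $p(0)\cdot u>0$. Use the following markers.

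1. One marker with profile $te_1$.
2. $N$ markers with profile $\theta u$, where $\theta>0$ is so small that $\Psi(0)<\Psi(\theta u)<\Psi(te_1)$. They are discarded, since $p(te_1)\cdot u=0$.
3. One marker with profile $he_1$. Here $0<h<t$ is chosen so that $\Psi(he_1)<\Psi(\theta u)$ and so that $t'=\sqrt{t^2+h^2}$ satisfies $\omega(t')\neq\omega(t)$. The profile of the score becomes $t'e_1$.
4. $N$ markers with profile $\theta'(\mathbf 1-\gamma u)$, where $\mathbf 1=(1,\dots,1)$. Since $p(t'e_1)\cdot u\ne0$, we can choose $\gamma$ to make this profile orthogonal to $p(t'e_1)$. We take $\theta'>0$ so small that its HUM is below $\Psi(he_1)$. These markers are also discarded.

The configuration is regular, the markers enter in the order listed, and $D_{SD}=\Psi(t'e_1)<1/M!+\varepsilon$.

Now give coefficient $\gamma/\theta$ to the markers in item 2, coefficient $1/\theta'$ to those in item 4, and zero to the others. The resulting profile is
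$$\sqrt N\,\big(\gamma^2/\theta^2+1/\theta'^2\big)^{-1/2}\,\mathbf 1 .$$
Hence $D^*\to1$ as $N\to\infty$. ∎

### A6: Proof of Theorem 5

Apply Theorem 1(b) and its proof to categories $j$ and $j+1$. The coefficient vector of $U_j$ is a positive multiple of $(\delta_j^{(1)},\dots,\delta_j^{(d)})$.

The concave function $\beta\mapsto F(\sum_k\beta_k\delta^{(k)})$ has positive partial derivatives. As in Lemma 2, it has a unique maximizer $\beta^*$ over the unit ball. This maximizer lies on the sphere and is a positive multiple of the gradient. Thus $D(\beta^*)=D^*$ and, with $v^*$ the profile of $\beta^*$,
$$\beta^*_k\ \propto\ \sum_{j=1}^mp_j(v^*)\,\delta_j^{(k)} .$$
Since every $p_j(v^*)$ is positive, the optimal score is a positive combination of the $U_j$. ∎
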